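# How Far Can Empirical Utilities Be Improved? A Square-Root Law for Functions of Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling algorithms for knowledge discovery, such as that of Scheffer and Wrobel (2001), score a hypothesis by evaluating the utility function on the sample. When the utility is not an average, this score is biased, and a different estimator may need less data. We ask how much less, in the worst case. For an arbitrary function of $d$ averages over a finite set of outcomes, we show that the empirical utility matches any estimator, up to a factor of six in accuracy, with $O(\sqrt d)$ times as many examples. No smoothness is assumed, and the bound does not depend on the number of outcomes. At constant confidence, the factor $\sqrt d$ is attained. For utilities of a table with $k$ cells, we also compare with every algorithm of bounded sample size that finds the $n$ approximately best of $N$ hypotheses under all joint distributions, with error probability $\delta\le1/64$. Allowing a factor of two in accuracy, the largest possible saving over ranking by empirical utility is of order $1+\sqrt{k/\log(N/\delta)}$.

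## 1. Introduction

Many criteria for judging a hypothesis are nonlinear functions of several averages. The interestingness of a subgroup combines its size with its class frequencies, and criteria for numeric targets combine means and variances. Scheffer and Wrobel (2001) gave a sequential sampling algorithm for finding the $n$ best hypotheses under such criteria. Its decisions and its worst-case sample bound rest on one statistic, the *empirical utility*, in which each true average is replaced by the sample average.

For a plain average this choice is uncontroversial. For other functions, estimators tailored to the function can do better. The generality of the algorithm could therefore be expensive: some utility might be easy to estimate while its empirical value converges very slowly.

In this paper, we bound this expense and show that the bound is reached. Our main result is a lower bound on the sample size of every estimator, for every function of $d$ averages on a finite outcome set. Up to a constant factor in accuracy, no estimator improves on the worst-case sample size of the empirical utility by more than $O(\sqrt d)$. We then give a utility on which, at constant confidence, the sequential algorithm does lose this factor, however its confidence intervals are chosen. For utilities of contingency tables, we determine the dependence on the confidence and on the number of hypotheses as well.

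Section 2 describes the setting and earlier work, and Section 3 defines the competitors. Section 4 contains the main construction and theorem. Section 5 derives the consequences for estimation and selection and gives the matching example. Section 6 concludes.

## 2. Problem Setting and Prior Work

Let $Z$ be a finite set of *outcomes*. For a measure $\nu$ and a function $u$ on $Z$, we write $\nu u=\sum_x\nu(x)u(x)$. A utility $\phi$ is a *function of $d$ averages* if
$$\phi(P)=F(P\psi)$$
for all distributions $P$ on $Z$, where $\psi:Z\to\mathbb R^d$ and the real function $F$ are arbitrary. The empirical utility is $\phi(\hat P_t)$, where $\hat P_t$ is the empirical distribution of $t$ independent draws from $P$.

Each of $N$ hypotheses maps an example to an outcome, and the utility $f(h)$ is $\phi$ of the law of that outcome. For subgroup discovery with a binary target, the outcome records membership and class. Any criterion built from the generality $g$, the class probability $p$ and the default probability $p_0$ is then a function of three averages. With numeric targets, $|Z|$ can be enormous while $d$ stays small.

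An *instance* is any joint distribution of the $N$ outcomes. Let $1\le n<N$. An algorithm solves the *$n$-best problem* with parameters $(\varepsilon,\delta)$ if, on every instance and with probability at least $1-\delta$, it returns $n$ hypotheses such that no omitted hypothesis beats a returned one by more than $\varepsilon$.

Scheffer and Wrobel (2001, 2002) assume a bound $E(t,\alpha)$ which the error of the empirical utility exceeds with probability at most $\alpha$. Their worst-case sample bound is the first $t$ with $E(t,\delta/(2N))\le\varepsilon/2$. For several specific utilities, Riondato and Vandin (2020) replaced the union bound over hypotheses by a pseudodimension bound.

The choice of estimator has been studied in property estimation. Logarithmic savings over the empirical value are known for entropy and for broad classes of additive functionals (Jiao et al., 2015; Hao et al., 2018). We know of three arguments that limit the savings for *arbitrary* functionals. Suppose that the competitor uses $m$ examples.

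- At constant confidence, $O(m^2)$ examples suffice for the empirical value, because $m$ draws from such a sample rarely repeat a record. This argument is familiar from the $m$-out-of-$n$ bootstrap (Bickel et al., 1997). The resulting factor $m$ is unbounded even for $d=1$.
- Acharya et al. (2017) show that a maximum likelihood plug-in has at most twice the error of any estimator, with the failure probability multiplied by the number of values of the statistic. For $|Z|=k$, this gives a factor $O(1+k\log t/\log(1/\alpha))$.
- Stam (1978) compared sampling with and without replacement from an urn with $k$ colors. His inequality gives a factor $O(\sqrt k)$ at constant confidence almost immediately. We build on it in Section 5.2.

None of these gives a factor that depends on $d$ alone.

## 3. Generalized Problem Setting

We now admit arbitrary estimators, which may be randomized and may depend on $\phi$.

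**Definition 1 (Sample sizes).** $M(\varepsilon,\alpha)$ is the least $t\ge1$ such that $\Pr[|\phi(\hat P_t)-\phi(P)|>\varepsilon]\le\alpha$ for all $P$. $M^*(\varepsilon,\alpha)$ is the least positive number of examples with which some estimator has the same guarantee.

With the tightest $E$ that is valid for all distributions, the bound of Scheffer and Wrobel is $M(\varepsilon/2,\delta/(2N))$.

Any comparison of $M$ with $M^*$ must concede a factor of two in accuracy. If $\phi$ indicates whether a probability exceeds $1/2$, the constant estimate $1/2$ has error $1/2$, whereas $M(\varepsilon,1/4)=\infty$ for all $\varepsilon<1$.

To treat estimation and selection together, we require only a weak ability of the competitor. A *test* is a map $T:Z^m\to[0,1]$, read as the probability of answering "high".

**Definition 2 (Separable utility).** The utility $\phi$ is *$(\varepsilon,\alpha)$-separable with $m\ge1$ examples* if for every real $a$ there is a test with $P^mT\le\alpha$ whenever $\phi(P)<a$, and $P^mT\ge1-\alpha$ whenever $\phi(P)>a+\varepsilon$.

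In particular, one test distinguishes two finite families of distributions whenever every utility in the second exceeds every utility in the first by more than $\varepsilon$. The definition is unchanged if $\phi$ is replaced by $-\phi$.

Throughout, $c$ and $C$ are positive universal constants whose values may change. We repeatedly use majority voting. If $J$ independent runs each err with probability at most $\alpha\le1/3$, then at least half of them err with probability at most
$$(4\alpha(1-\alpha))^{J/2}\le\alpha^{J/20}.\tag{1}$$

## 4. Construction

Suppose that the empirical utility is often far from $\phi(P)$. Every distribution with the same $d$ averages as the sample then has a utility far from $\phi(P)$ too, and a competitor must tell it from $P$. Our construction (Table 1) produces such a distribution which is hard to tell from $P$. It absorbs most sample points into small reweightings of a *reserve* measure, and keeps only $O(d)$ of them, in expectation, as atoms. This leads to the following guarantee.

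**Theorem 1.** *Let $\phi$ be a function of $d$ averages that is $(\varepsilon,\alpha)$-separable with $m$ examples, where $0<\alpha\le1/3$. For every $P$ and every $t\ge Cm\sqrt d$,*
$$\Pr\big[|\phi(\hat P_t)-\phi(P)|>3\varepsilon\big]\le\alpha^{ct/m}.$$

The proof has three parts. We show that half of the sample can serve as a reserve for the other half. We then analyze the construction, and finally we raise the confidence. We append the constant $1$ to $\psi$, which at most doubles $d$.

### 4.1 A Sample Is a Good Reserve

For a positive semidefinite matrix $A$, let $q_A=\min\{1,\psi^\top A\psi\}$. A measure $R$ *covers $sP$ with defect $D$* if
$$sPq_A\le64\,Rq_A+D\qquad\text{for all }A\succeq0.\tag{2}$$

**Lemma 1.** *If $X_1,\dots,X_s$ are independent draws from $P$, then $R=\sum_i\delta_{X_i}$ covers $sP$ with a defect $D$ satisfying $\mathbb ED\le4096d$.*

The standard VC bound would give $d\log(s/d)$ here. To remove the logarithm, we combine a PAC-Bayesian argument (as used for quadratic forms by Oliveira, 2016) with the leave-one-out bound on leverage scores of Cohen et al. (2015).

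**Proof.** For a vector $v$, put $q_v=\min\{1,(v^\top\psi)^2\}$. If $v\sim\mathcal N(0,A)$, then $q_A/2\le\mathbb Eq_v\le q_A$, because $\mathbb E\min\{1,\gamma^2\}>1/2$ for a standard normal $\gamma$. It therefore suffices to show
$$\mathbb E\sup_v\,[sPq_v-32Rq_v]\le2048d.$$

Draw a second sample of size $s$. Let $\Phi(v)$ be the sum of $q_v$ over all $2s$ points, and $\Phi_1(v)$ its sum over the first sample. By Jensen's inequality, it is enough to bound $\mathbb E\sup_v[\Phi(v)-32\Phi_1(v)]$.

Pair up the two samples and condition on the pairs, so that the first sample takes a random member of each pair. Write $\psi_1,\dots,\psi_{2s}$ for the corresponding vectors. Since $(e^{-a}+e^{-b})/2\le e^{-(a+b)/4}$ for $a,b\in[0,1]$, every fixed $v$ satisfies
$$\mathbb E\,e^{\Phi(v)/4-\Phi_1(v)}\le1.\tag{3}$$

Fix $\tau>0$, and let $K_I=\tau\,\mathrm{Id}+\sum_{i\in I}\psi_i\psi_i^\top$. Define a *prior* on pairs $(I,v')$ by including each index in $I$ independently with probability $1/32$ and drawing $v'\sim\mathcal N(0,K_I^{-1})$. Let $\Xi$ be the prior mean of $e^{\Phi(v')/4-\Phi_1(v')}$. By (3), $\mathbb E\log\Xi\le0$.

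Given $v$, let $J=\{i:|v^\top\psi_i|>1\}$. Define a *posterior* by including only the indices outside $J$, again with probability $1/32$, and setting $v'=v+w$ with $w\sim\mathcal N(0,K_I^{-1})$. Its relative entropy with respect to the prior is
$$|J|\log\tfrac{32}{31}+\tfrac1{64}\sum_{i\notin J}(v^\top\psi_i)^2+\tfrac\tau2|v|^2\le\tfrac1{16}\Phi(v)+\tfrac\tau2|v|^2.$$

For $i\notin J$, the Sherman–Morrison formula gives, under the posterior,
$$\begin{aligned}\mathbb E\min\{1,(w^\top\psi_i)^2\}&\le\mathbb E\min\{1,\psi_i^\top K_{I\setminus i}^{-1}\psi_i\}\\&\le2\,\mathbb E\,\psi_i^\top K_{I\cup i}^{-1}\psi_i=64\,\mathbb E\big[1_{i\in I}\,\psi_i^\top K_I^{-1}\psi_i\big].\end{aligned}$$
These terms sum to at most $64d$. On $J$ we have $q_{v'}\le1=q_v$, and elsewhere $q_{v'}\le2q_v+2q_w$. Hence the posterior mean of $\Phi_1(v')$ is at most $2\Phi_1(v)+128d$. By the symmetry of $w$, the posterior mean of $\Phi(v')$ is at least $\Phi(v)/2$.

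The Donsker–Varadhan inequality now gives, simultaneously for all $v$,
$$\tfrac18\Phi(v)-2\Phi_1(v)-128d\le\tfrac1{16}\Phi(v)+\tfrac\tau2|v|^2+\log\Xi.$$
Thus $\mathbb E\sup_v[\Phi(v)-32\Phi_1(v)-8\tau|v|^2]\le2048d$. Let $\tau\downarrow0$ and apply monotone convergence. ∎

### 4.2 Hiding the Sample

**Lemma 2.** *Let $R$ cover $sP$ with defect $D$, and put $W=R(Z)+s$ and $\mu_0=(R+sP)/W$. From independent draws $X_1,\dots,X_s$ of $P$, Table 1 produces a probability distribution $\mu$ with*
$$\mu\psi=\frac1W\Big(R\psi+\sum_i\psi(X_i)\Big).$$
*For every test $T$ on $m\le W/2$ examples,*
$$|\mathbb E\mu^mT-\mu_0^mT|\le C\left(\frac{m\sqrt d}{W}+\frac{m^2(d+D)}{W^2}\right).$$

---

**Table 1.** Construction of a distribution with the averages of the sample. $K^+$ denotes the pseudoinverse.

1. **Let** $\nu=R+sP$ and $\rho\equiv1$.
2. **For** $i=1,\dots,s$:
   - (a) Call $x$ *frozen* if $\rho(x)<1/2$. **Choose** $u:Z\to[0,1]$, zero on frozen points and off the support of $R$, such that, with $K=R(u\psi\psi^\top)$,
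   $$u\,\psi^\top K^+\psi\le\tfrac18,\qquad R\{u<1\}\le R\{\text{frozen}\}+8d.$$
   - (b) **Choose** $\ell:Z\to[0,1]$, positive only where $\psi\in\operatorname{range}K$ and $\psi^\top K^+\psi\le1/8$, such that, with $\pi=P(1-\ell)$,
   $$sP(\ell\psi\psi^\top)\preceq64K,\qquad s\pi\le64R\{u<1\}+D+512d.$$
   If $\pi<1$, **let** $P_\ell=\ell P/(1-\pi)$.
   - (c) **Draw** $X_i$. Call it *light* with probability $\ell(X_i)$, and *heavy* otherwise.
   - (d) **If** it is heavy, add $\delta_{X_i}-P$ to $\nu$. **Else** add $P_\ell-P$ to $\nu$.
   - (e) **If** it is light, let $z=\psi(X_i)-P_\ell\psi$ and $\eta_z=u\,\psi^\top K^+z$. Add $\eta_z$ to $\rho$, and add $\eta_zR$ to $\nu$.
3. **Output** $\mu=\nu/W$.

---

**Proof.** *The choices exist.* Theorem 2 of Cohen et al. (2015) states the following. Given vectors $a_x\in\mathbb R^d$ and numbers $b_x>0$, there are weights $u_x\in[0,1]$ with
$$u_xa_x^\top\Big(\sum_yu_ya_ya_y^\top\Big)^+a_x\le b_x\ \text{ for all }x,\qquad\sum_{x:\,u_x<1}b_x\le d.$$
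Apply this to the unfrozen support of $R$, with $a_x=\sqrt{R(x)}\,\psi(x)$ and $b_x=R(x)/8$. This gives step (a).

For step (b), minimize $sP(1-\ell)$ subject only to $sP(\ell\psi\psi^\top)\preceq64K$. The cube $[0,1]^Z$ is compact, so by the minimax theorem the minimum equals
$$\sup_{A\succeq0}\min_\ell\big[sP(1-\ell+\ell\,\psi^\top A\psi)-64\operatorname{tr}AK\big]=\sup_{A\succeq0}\,[sPq_A-64\operatorname{tr}AK].$$
Since $Rq_A\le R\{u<1\}+\operatorname{tr}AK$, Equation 2 bounds this by $64R\{u<1\}+D$.

Set $\ell=0$ off the support of $P$. The constraint then forces $\psi\in\operatorname{range}K$ wherever $\ell>0$, and it gives $sP(\ell\,\psi^\top K^+\psi)\le64d$. Setting $\ell=0$ wherever $\psi^\top K^+\psi>1/8$ therefore costs at most a further $512d$.

*The output is a distribution with the right averages.* We have $R(\eta_z\psi)=KK^+z=z$. Each round therefore changes $\nu\psi$ by exactly $\psi(X_i)-P\psi$. Step (d) preserves the total mass. So does step (e), since the coordinate of $z$ that belongs to the constant function is zero.

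By (b) and the triangle inequality, $z^\top K^+z\le1/2$. By (a) and Cauchy–Schwarz, $|\eta_z|\le1/4$. Frozen points do not change, so $\rho\ge1/4$ throughout. After either update of round $i$, the measure $\nu$ is the sum of $\rho R$, of $i$ probability measures, and of $(s-i)P$. Hence
$$\nu\ge R/4\quad\text{at all times.}\tag{4}$$

*Few points are heavy.* Given the past and that $X_i$ is light, $z$ has mean zero and a covariance $\Sigma$ with
$$(1-\pi)\Sigma\preceq P(\ell\psi\psi^\top)\preceq64K/s.\tag{5}$$
Thus each $\rho(x)$ is a martingale. Since $R\eta_z^2\le z^\top K^+z$, each round increases $\mathbb E\,R(\rho-1)^2$ by at most $64d/s$. It follows that $\mathbb ER\{\text{frozen}\}\le256d$ in every round. Writing $\pi_i$ for the value of $\pi$ in round $i$, steps (a) and (b) give
$$\sum_i\mathbb E\pi_i\le Cd+D.\tag{6}$$

*The effect of step (d).* Put $\Gamma(\nu)=(\nu/W)^mT$. Given the past, the increment $\Delta$ of step (d) has mean zero. Also, $\|P_\ell-P\|_1\le2\pi$, so $\mathbb E\|\Delta\|_1^2\le8\pi$. Along the segment from $\nu$ to $\nu+\Delta$, the second derivative of $\Gamma$ is at most $m^2\|\Delta\|_1^2/W^2$ in absolute value. The step therefore changes the conditional mean of $\Gamma$ by at most $4m^2\pi/W^2$.

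*The effect of step (e).* Condition on the past and on $X_i$ being light. This fixes the measure $\nu$ after step (d). Let $z'$ be an independent copy of $z$, and define
$$\xi=\frac1W\sum_{x:\,R(x)>0}\frac{R(x)^2\,\eta_z(x)\,\eta_{z'}(x)}{\nu(x)}.$$
Expanding the square shows that the $\chi^2$-divergence of the mixture $\mathbb E_z((\nu+\eta_zR)/W)^m$ from $(\nu/W)^m$ equals $\mathbb E(1+\xi)^m-1$.

Let $y=(K^+)^{1/2}z$, and define $y'$ likewise. By (4) and $u^2\le u$, we can write $\xi=y^\top Gy'/W$ with a fixed matrix $0\preceq G\preceq4\,\mathrm{Id}$. We have $|y|^2\le1/2$. By (5), the covariance of $y$ is at most $\lambda\,\mathrm{Id}$, where $\lambda=64/(s(1-\pi))$. Therefore
$$\mathbb E\xi=0,\qquad m|\xi|\le1,\qquad\mathbb E\xi^2\le16\lambda^2d/W^2.$$
Since $(1+\xi)^m\le1+m\xi+m^2\xi^2$, the divergence is at most $16m^2\lambda^2d/W^2$. The total variation distance is then at most $2m\lambda\sqrt d/W$. The step occurs with probability $1-\pi$, so it changes the mean of $\Gamma$ by at most $128m\sqrt d/(sW)$.

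Summing both effects over the $s$ rounds and using (6) completes the proof. ∎

### 4.3 Proof of Theorem 1

By symmetry, it suffices to treat overestimation.

*Constant confidence.* By (1), $\phi$ is $(\varepsilon,0.01)$-separable with $m_1=O(m)$ examples. Let $s_1=\lceil t/2\rceil$ and $s_2=t-s_1$, and define
$$P_0=P,\qquad P_1=\frac1t\Big(s_2P+\sum_{i\le s_1}\delta_{X_i}\Big),\qquad P_2=\hat P_t.$$
We apply Lemma 2 twice, with $W=t$. From $P_0$ to $P_1$, the reserve is $s_2P$, which covers $s_1P$ with defect zero. From $P_1$ to $P_2$, we condition on the first $s_1$ points and use them as the reserve. By Lemma 1, they cover $s_2P$ with expected defect $O(d)$. For $t\ge Cm\sqrt d$, the expected error term of Lemma 2 is at most $0.1$ in both stages.

In stage $j$, the output satisfies $\phi(\mu)=\phi(P_j)$, and this takes finitely many values. Choose a test that distinguishes $P_{j-1}$ from the outputs with utility above $\phi(P_{j-1})+\varepsilon$. Then
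$$0.99\Pr[\phi(P_j)>\phi(P_{j-1})+\varepsilon]\le\mathbb E\mu^{m_1}T\le0.11.$$
Hence the set $\mathcal A$ of samples with $\phi(\hat P_t)\le\phi(P)+2\varepsilon$ has probability at least $7/9$.

*High confidence.* Let $\mathcal B$ be the set of samples with $\phi(\hat P_t)>\phi(P)+3\varepsilon$, and let $\beta\le2/9$ be its probability. Draw $S\sim P^t$. Form $S'$ by keeping each coordinate independently with probability $1/4$ and redrawing the others. Reverse hypercontractivity (Mossel et al., 2013, Corollary 1.9 and Theorem 1.14) implies that, for any two sets $\mathcal A,\mathcal B$ of probability at least $\beta$,
$$\Pr[S\in\mathcal A,\ S'\in\mathcal B]\ge\beta^4.$$

Let $m'=\lfloor t/8\rfloor$. By (1), some test on $m'$ examples distinguishes the empirical distributions of $\mathcal A$ from those of $\mathcal B$ with error at most $\alpha^{ct/m}$. We apply it to the entries of $S$, and to the entries of $S'$, at the same $m'$ independent uniform positions and with the same coins.

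We couple these positions with the kept coordinates as follows. List the distinct positions in order of first appearance, followed by the remaining indices in random order. This list is a uniform permutation. Keep its first $\kappa$ entries, where $\kappa\sim\mathrm{Bin}(t,1/4)$ is independent.

The pair $(S,S')$ then has the required law. The positions are independent of $S$, and they are also independent of $S'$. Each run of the test therefore sees independent draws from the corresponding empirical distribution. If $\kappa\ge m'$, the two runs agree, so on the event $\{S\in\mathcal A,S'\in\mathcal B\}$ one of them errs. Hoeffding's inequality for $\kappa$ yields
$$\beta^4\le2\alpha^{ct/m}+e^{-t/32}.\tag{7}$$

It remains to bound the last term. The theorem is trivial unless two distributions differ in utility by more than $3\varepsilon$. In that case, their midpoint differs in utility by more than $\varepsilon$ from one of them, say $P'$. The midpoint dominates $P'/2$, so separability forces $\alpha\ge2^{-m}(1-\alpha)$. Thus $\log(1/\alpha)\le2m$, and $e^{-t/32}\le\alpha^{t/(64m)}$. Since $t/m\ge C$, the constant factors in (7) are absorbed by decreasing $c$. ∎

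## 5. Instantiations

We first apply Theorem 1 to general functions of averages. We then sharpen it for tables, and finally we give the matching example. Table 2 collects the results.

**Table 2.** Savings in worst-case sample size over the empirical utility. The last column holds under the conditions of Theorem 4.

| Utility | Competitor | Accuracy factor | Saving at most | Saving attained |
|---|---|---|---|---|
| $d$ averages | any estimator | 6 | $C\sqrt d$ | $c\sqrt{d/\log(1/\alpha)}$ |
| $k$ cells | any estimator | 2 | $C(1+\sqrt{k/\log(1/\alpha)})$ | $c\sqrt{k/\log(1/\alpha)}$ |
| $k$ cells | any $n$-best algorithm of bounded sample size | 2 | $C(1+\sqrt{k/\log(N/\delta)})$ | $c\sqrt{k/\log(N/\delta)}$ |

### 5.1 Functions of Averages

**Theorem 2.** *Let $\phi$ be a function of $d$ averages, and let $0<\alpha\le1/4$.*

*(a) $M(6\varepsilon,\alpha)\le C\sqrt d\,M^*(\varepsilon,\alpha)$.*

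*(b) If a sequential algorithm solves the $n$-best problem with parameters $(\varepsilon,1/4)$, using at most $m\ge1$ examples in expectation on every instance, then $M(9\varepsilon,\alpha)\le Cm(\sqrt d+\log(1/\alpha))$.*

**Proof.** (a) Comparing the estimate with $a+\varepsilon$ shows that $\phi$ is $(2\varepsilon,\alpha)$-separable. Apply Theorem 1.

(b) Given $P$ and $P'$, let the first $n$ hypotheses share one draw from $P$, and let the others share an independent draw from $P'$. Stop the algorithm after $\lceil12m\rceil$ examples. By Markov's inequality, it returns the first $n$ hypotheses with probability at least $2/3$ if $\phi(P)>\phi(P')+\varepsilon$. It does so with probability at most $1/3$ if $\phi(P')>\phi(P)+\varepsilon$.

Fix $a$. We may assume that $\phi$ takes values both below $a$ and above $a+3\varepsilon$, since otherwise a constant test will do. Then some $P'$ has $\phi(P')\in[a+\varepsilon,a+2\varepsilon]$. If not, the connectedness of the simplex would give arbitrarily close distributions on opposite sides of this interval. Exchanging them would change a probability by $1/3$ on a sample of bounded size, which is impossible.

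Comparing the unknown distribution with simulated draws from $P'$ shows that $\phi$ is $(3\varepsilon,1/3)$-separable with $\lceil12m\rceil$ examples. Apply Theorem 1. ∎

For every function of $g$, $p$ and $p_0$, however irregular, part (a) says that the empirical utility is optimal up to constant factors in accuracy and sample size.

### 5.2 Utilities of Contingency Tables

Now let $|Z|=k$, and let $\phi$ be any real function of the distribution. This includes multi-class and multi-way splitting criteria.

**Theorem 3.** *(a) For $0<\alpha\le1/4$,*
$$M(2\varepsilon,\alpha)\le C\Big(1+\sqrt{k/\log(1/\alpha)}\Big)M^*(\varepsilon,\alpha).$$

*(b) Let $0<\delta\le1/64$. Suppose that an algorithm solves the $n$-best problem with parameters $(\varepsilon,\delta)$ and never uses more than $m$ examples, where $m\ge1$. Then for every*
$$t\ge Cm\Big(1+\sqrt{k/\log(N/\delta)}\Big),$$
*returning the $n$ empirically best hypotheses after $t$ examples, with any tie-breaking, solves the problem with parameters $(2\varepsilon,\delta)$.*

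Selection yields tests whose two error probabilities are very unequal. The next lemma lets us use whichever is smaller.

**Lemma 3.** *Let $B\subseteq Z^t$ be invariant under permutations, with $P^t(B)>0$. Let $Q$ be the law of $m$ draws with replacement from a sample $S\sim P^t(\cdot\mid B)$. Suppose that a test satisfies $P^mT\le\alpha$ and $Q(1-T)\le\alpha'$, where $0<\alpha,\alpha'\le1/4$. Put $L=\log(1/\min\{\alpha,\alpha'\})$. If $t\ge Cm(1+\sqrt{k/L})$, then $P^t(B)\le\alpha^4$.*

**Proof.** Let $r=m/t$, so that $r\le1/C$ and $kr^2\le L/C^2$. Write $\mathrm{kl}$ for binary relative entropy.

*Case $\alpha'\le\alpha$.* Let $V$ be the law of $m$ draws from $S$ without replacement. For a fixed urn, Stam (1978; see also Johnson et al., 2024) bounds the relative entropy of sampling without replacement, with respect to sampling with replacement, by
$$\frac{(k-1)m(m-1)}{2(t-1)(t-m+1)}\le kr^2.$$
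By convexity, $\mathrm{KL}(V\|Q)\le kr^2$. Since $\mathrm{kl}(1/3\,\|\,\alpha')\ge cL$, data processing gives $V(1-T)\le1/3$.

Run the test on $J=\lfloor t/m\rfloor$ disjoint blocks of the sample. Given $B$, each block has law $V$. By Markov's inequality, at least half of the runs answer "high" with conditional probability at least $1/3$. Without conditioning, (1) bounds the probability of this event by $\alpha^{J/20}$. Thus $P^t(B)\le3\alpha^{J/20}\le\alpha^4$.

*Case $\alpha<\alpha'$.* Let $b=\log(1/P^t(B))$, and let $Y_1,\dots,Y_m$ be the draws. For any law $\sigma$ of the sample, convexity and superadditivity give
$$\mathrm{KL}(\mathbb E_\sigma\hat P_t\|P)\le\tfrac1t\,\mathrm{KL}(\sigma\|P^t).$$
Apply this to the law of $S$ given $Y_{<j}$. The chain rule yields
$$\mathrm{KL}(Q\|P^m)\le\frac1t\sum_{j\le m}\big(b+I(S;Y_{<j})\big)\le r\Big(b+m\,\mathbb E\big[\mathrm{KL}(\hat P_t\|P)\mid B\big]\Big).$$

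Agrawal (2020) shows that $\mathbb E\exp(\lambda\,\mathrm{KL}(\hat P_t\|P))\le(1-\lambda/t)^{-(k-1)}$ for $0\le\lambda<t$. With $\lambda=t/2$, Jensen's inequality bounds the conditional mean above by $2(b+k)/t$. Hence
$$cL\le\mathrm{kl}(3/4\,\|\,\alpha)\le\mathrm{KL}(Q\|P^m)\le2rb+2r^2k.$$
For large $C$, this forces $b\ge4L$. ∎

**Proof of Theorem 3.** (a) Apply Lemma 3 to $B=\{|\phi(\hat P_t)-\phi(P)|>2\varepsilon\}$. The test checks whether the competitor's estimate differs from $\phi(P)$ by more than $\varepsilon$.

(b) Fix $P$. Let $B^+$ and $B^-$ be the sets of samples that overestimate and underestimate $\phi(P)$ by more than $\varepsilon$. Let $B$ be either set, and assume that it has positive probability. Put $N_Q=n$ for $B^+$ and $N_Q=N-n$ for $B^-$, and let $N_P=N-N_Q$.

Build a random instance with independent coordinates as follows. Mark $N_Q$ hypotheses uniformly at random. Each marked hypothesis receives the empirical distribution of its own sample from $P^t(\cdot\mid B)$, and the others receive $P$. The only correct answer is the marked set (for $B^+$) or its complement (for $B^-$).

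Given the marks, the $m$ examples form independent columns, with law $Q$ for marked hypotheses and $P^m$ for the others. The algorithm recovers the marks with probability at least $1-\delta$. So does the Bayes rule, which picks the $N_Q$ columns with the largest likelihood ratios $Q/P^m$, breaking ties by independent uniform variables.

Choose a threshold in this order such that, with probability exactly $\sqrt\delta$, some unmarked column lies above it. If some marked column also lies below it, the Bayes rule errs. These two events are independent, so the second has probability at most $\sqrt\delta$. Comparing a single column with the threshold is therefore a test with
$$P^mT\le2\sqrt\delta/N_P,\qquad Q(1-T)\le2\sqrt\delta/N_Q.$$
Lemma 3 applies with $L\ge\log(N/(4\sqrt\delta))\ge\frac14\log(N/\delta)$. It gives
$$P^t(B^+)\le\frac{\delta}{4(N-n)},\qquad P^t(B^-)\le\frac{\delta}{4n}.$$

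Now take any instance, and let $G^*$ be a set of $n$ truly best hypotheses. With probability at least $1-\delta$, no member of $G^*$ is underestimated, and no other hypothesis is overestimated, by more than $\varepsilon$.

Suppose that the returned set $G$ contains $h$ and omits $h'$, with $f(h')>f(h)+2\varepsilon$. Then $G\ne G^*$. If $h\in G^*$, replace it by any member of $G\setminus G^*$. If $h'\notin G^*$, replace it by any member of $G^*\setminus G$. Neither replacement decreases the gap. But now $h'$ has a strictly larger empirical utility than $h$, a contradiction. ∎

### 5.3 Negative Results

The square root cannot be removed. Our example uses the classical bias of Pearson's statistic. The same effect underlies the gap between learning and uniformity testing (Paninski, 2008; Diakonikolas et al., 2018).

**Theorem 4.** *Let $d\ge32$, $0<\varepsilon<1$ and $0<\alpha\le1/4$, and assume that $L=\log(8/\alpha)\le d$. For all sufficiently large $m$, there is a continuous function $\phi$ of $d$ averages on $k=d+1$ outcomes, with values in $[0,1]$, such that $M^*(\varepsilon,\alpha)\le m$. Yet the uniform distribution $U$ has $\phi(U)=0$, and under $U$,*
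$$\Pr[\phi(\hat P_t)=1]\ge1-\frac8d\qquad\text{for every }t\le t_0=\frac{\varepsilon^2m}{128}\sqrt{\frac dL}.$$

**Proof.** Put $\Lambda=64\sqrt{dL}/\varepsilon^2$ and $\theta=\sqrt{mk}\,(P-U)$, and define
$$\phi(P)=\min\{1,|\theta|^2/\Lambda\}.$$
Under $U$, Pearson's statistic $tk|\hat P_t-U|^2$ has mean $d$ and variance at most $2d$. It is therefore at least $d/2$ with probability at least $1-8/d$. In that event, $\phi(\hat P_t)=1$ provided that $t\le md/(2\Lambda)=t_0$.

For the estimator, write $\sqrt{mk}\,(\hat P_m-U)=\theta+\zeta$, and clip $(|\theta+\zeta|^2-d)/\Lambda$ to $[0,1]$. We have $\mathbb E|\zeta|^2\le d$. If $|\theta|\ge\sqrt{\Lambda+d}+\sqrt{d/\alpha}$, Markov's inequality shows that the estimate equals $1=\phi(P)$ with probability at least $1-\alpha$.

The remaining $\theta$ lie in a ball that does not depend on $m$. On this ball, $\zeta$ converges uniformly in distribution to a standard Gaussian on the $d$-dimensional space of vectors with sum zero. For this Gaussian and any unit vector $e$, each of the bounds
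$$\big||\zeta|^2-d\big|\le4\sqrt{dL},\qquad|e^\top\zeta|\le\sqrt{2L}$$
fails with probability at most $2e^{-L}=\alpha/4$, by the usual chi-square and normal tail bounds (Laurent & Massart, 2000). By compactness, for large $m$ both hold with probability at least $1-\alpha$, for each $\theta$ in the ball and each $e$.

Take $e$ in the direction of $\theta$, and let $x=|\theta|^2/\Lambda$. Before clipping, the estimate differs from $x$ by at most
$$\frac{2|\theta|\sqrt{2L}+4\sqrt{dL}}{\Lambda}\le\frac\varepsilon2\max\{1,x\}.$$
After clipping, the error is at most $\varepsilon/2$. ∎

Taking $\varepsilon=1/7$ gives the first two entries in the last column of Table 2. For the third, take $\alpha=\delta/N$ as well. Ranking by the corrected estimate then solves the $n$-best problem with parameters $(2\varepsilon,\delta)$ from $m$ examples. Now give $n$ hypotheses a point mass, which has utility $1$ for large $m$, and let the others share one uniform outcome. At any fixed $t\le t_0$, all empirical utilities equal $1$ with probability at least $3/4$, although the true utilities differ by $1$.

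Sequential stopping does not rescue the algorithm of Scheffer and Wrobel here. Suppose that all hypotheses have law $U$. For $t\le t_0$, every valid bound $E$ at the levels that the algorithm uses is at least $1$, even a bound tailored to $U$. At any accuracy below $1$, the algorithm can then neither accept, discard nor exit. It draws more than $t_0$ examples, where $m$ would suffice.

## 6. Discussion and Related Results

The question of how far the sample bound of Scheffer and Wrobel can be lowered by a better estimator has an answer that is uniform over utilities. At constant confidence, and up to a constant factor in accuracy, the largest possible gain is of order $\sqrt d$. For the usual subgroup criteria $d$ is constant, so a change of estimator gains only constant factors. For criteria built from many averages, bias correction can pay.

Lemma 2 extends the total variation consequence of Stam's inequality from cell frequencies to arbitrary averages. Resampling from the sample itself would not achieve this, since repeated records can reveal the resampling after about $\sqrt t$ draws. The idea of freezing coordinates of a martingale as they approach a constraint comes from discrepancy theory (Lovett & Meka, 2015). The scale $t/\sqrt d$ also appears in sample amplification for discrete and Gaussian models (Axelrod et al., 2020).

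Our upper limits on the savings concern worst-case sample sizes. They leave room for early stopping on easy instances. The results on selection assume that the competitor handles all joint distributions of the outcomes, so they also leave room for exploiting the structure of a particular hypothesis space. For general averages, we have not determined whether the factor $\sqrt d$ improves to $1+\sqrt{d/\log(1/\alpha)}$, or the accuracy factor from six to two. Both improvements hold for tables.
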